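# Timely Status Update Without Feedback: How Far Round Robin Is from Optimal in Wireless Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ terminals report randomly arriving status packets over a slotted collision channel. Jiang *et al.* proved that round robin with one-packet buffers (RR-ONE) minimizes the average age of information (AoI) among renewal schedules that ignore the arrivals. A terminal needs no signalling to observe its own arrivals, and we ask how much it can gain by using them. We allow every policy based on a common clock, shared randomness and local arrivals, without feedback or carrier sensing. Let $\Delta$ be the gap between RR-ONE and the optimum in this class.

For independent Bernoulli arrivals of rate $\lambda\in(0,1)$, we show that $\Delta>0$ for every $N\ge2$. The size of the gap has a sharp threshold in $\rho=-N\ln(1-\lambda)$. Fix $\delta>0$ and let $N\to\infty$. If $\rho\ge(2/e+\delta)\ln N$, which includes every fixed $\lambda$, then $\Delta=\exp(-(1+o(1))\rho e^{\rho})$. If $\rho\to\infty$ and $\rho\le(2/e-\delta)\ln N$, then $\Delta=N\exp(-(e/2+o(1))\rho)$, which tends to infinity. The first law extends to unequal rates. For independent stationary arrivals whose inter-arrival times never exceed $N+1$ slots, RR-ONE is exactly optimal.

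## I. Introduction

Many Internet of Things (IoT) systems consist of simple terminals that report their status to one base station (BS). The freshness of these reports is measured by the age of information, the time since the newest delivered packet was generated [2]. Simultaneous transmissions collide, and coordination consumes channel resources. Policies that need no signalling are therefore of particular interest.

Jiang, Krishnamachari, Zheng, Zhou and Niu [1] studied this problem for Bernoulli arrivals with rates $\lambda_1,\dots,\lambda_N$. They proved that RR-ONE is optimal among *arrival-independent renewal* (AIR) policies, with average AoI

$$\bar h_{\mathsf{RR}}=\frac1N\sum_{n=1}^N\frac1{\lambda_n}+\frac{N-1}2. \tag{1}$$

They also bounded the AoI of every policy below by $\max\{\frac{N+1}2,\frac1N\sum_n\lambda_n^{-1}\}$. For equal rates and large $N$, this leaves room for an improvement of $1/\lambda-1$ slots. When $N\lambda$ is constant, it leaves room of order $N$.

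Arrival independence is motivated in [1] by signalling overhead, but it asks for more than the absence of signalling. Without any exchange of messages, a terminal can stay silent when it has nothing new, or transmit out of turn when it has a valuable packet. We call policies with this freedom *local*. Our contributions are as follows.

- We reduce the comparison between RR-ONE and any local policy to a problem about one slot. As a first consequence, RR-ONE is exactly optimal among local policies for independent stationary arrivals with inter-arrival times at most $N+1$.
- For Bernoulli arrivals with rates in $(0,1)$ and any $N\ge2$, we construct a local policy that strictly beats RR-ONE.
- For a fixed common rate $\lambda$, the largest possible improvement $\Delta$ satisfies
$$\ln\frac1\Delta\sim N(1-\lambda)^{-N}\ln\frac1{1-\lambda}\qquad(N\to\infty).$$
Thus the optimality theorem of [1] extends to all local policies up to a doubly exponentially small error, and we determine the constant in its exponent.
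- For equal rates, this law persists down to a total arrival rate of about $(2/e)\ln N$. A constant factor below that rate, adding contention slots improves on RR-ONE by a power of $N$, and we determine the best power.

Section II gives the model and the results. Sections III to VI prove the four theorems, and Section VII concludes. The appendix contains the proofs of the auxiliary lemmas.

### A. Related Work

When fresh packets are always available, serving the oldest terminal is optimal in symmetric networks [3]. For random arrivals, Kadota and Modiano [4] give a lower bound and policies within a constant factor of it. The general lower bounds in [1] and [4] also apply to a central scheduler that sees every buffer, so they do not measure the cost of decentralization.

Several decentralized protocols do use local arrivals. Jiang *et al.* [5] observe numerically that RR-ONE is suboptimal for finite $N$, and propose index-based contention. Chen, Gatsis, Hassani and Saeedi Bidokhti [6] let only packets with a large age gain contend, and obtain an AoI of about $eN/2$ with slotted ALOHA. These protocols, like Fresh-CSMA [7], use feedback or carrier sensing. Our constructions borrow the idea of reserving contention for valuable packets from [5], [6].

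The collision channel without feedback goes back to Massey and Mathys [8], whose users have no common clock. Zhu *et al.* [9] recently gave protocols and AoI lower bounds for a class of feedback-free random access schemes. The one-slot problem in our reduction is of the type studied by Vasconcelos and Martins [10] for remote estimation. We know of no earlier work that determines the order of the gap between RR-ONE and the best local policy.

## II. System Model, Problem Formulation and Main Results

There are $N\ge2$ terminals. Their arrival processes are independent of one another and stationary on $\mathbb Z$, with at most one arrival per terminal per slot. Unless stated otherwise, terminal $n$ has Bernoulli arrivals of rate $\lambda_n$, where $0<\lambda_1\le\dots\le\lambda_N<1$.

A packet that arrives in slot $a$ can be sent from slot $a+1$ onwards. Each terminal keeps its newest packet and may send it repeatedly. Let $U_n(t)$ indicate that terminal $n$ transmits in slot $t\ge1$. Its success indicator is

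$$S_n(t)=U_n(t)\prod_{k\ne n}(1-U_k(t)).$$

The AoI $h_n(t)$ is $t$ minus the arrival slot of the newest packet of terminal $n$ delivered by the end of slot $t$. Initially, the BS holds each terminal's last packet from before slot $0$. The objective is

$$\bar h_\pi=\liminf_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E\,h_n(t).$$

The limit exists for the policies we construct, so all results also hold with $\limsup$.

**Definition 1 (Local policy).** Let $\omega_0,\omega_1,\dots,\omega_N$ be independent random seeds, independent of the arrivals. A policy is *local* if $U_n(t)$ is a function of $n$, $t$, the shared seed $\omega_0$, the private seed $\omega_n$, and the arrivals at terminal $n$ before slot $t$.

Every AIR policy is local, since its schedule can be placed in $\omega_0$. Under RR-ONE, the terminals transmit one at a time in a fixed cyclic order. We study

$$\Delta=\bar h_{\mathsf{RR}}-\inf_{\pi\text{ local}}\bar h_\pi .$$

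For Bernoulli arrivals, define

$$\rho_n=-N\ln(1-\lambda_n),\qquad \Gamma=\min_{m\ne n}\rho_n e^{\rho_m}.$$

Thus $e^{-\rho_n}$ is the probability that terminal $n$ has no arrival in $N$ consecutive slots, and $\rho_n\approx N\lambda_n$ for small $\lambda_n$. If $\rho_1\ge1$, then $\Gamma=\rho_2e^{\rho_1}$. For equal rates we write $\lambda$ and $\rho$.

### A. Main Results

**Theorem 1.** Let the arrival processes be arbitrary independent stationary processes whose inter-arrival times are at most $N+1$. Then $\Delta=0$.

The remaining results concern Bernoulli arrivals.

**Theorem 2.** For every $N\ge2$,

$$\Delta\ge\frac{\lambda_1}{2N^2}\,e^{-(1+3/N)\Gamma}>0 .$$

If $\rho_1\ge4\ln(2N)$, then also $\Delta\le e^{-\Gamma/3}$.

For example, take $N=100$ and $\lambda=0.2$. The bounds of [1] give $0\le\Delta\le4$, while Theorem 2 gives $0<\Delta<10^{-10^{10}}$.

**Theorem 3.** Fix $\delta>0$. As $N\to\infty$, uniformly over all rates with $\rho_1\ge(2/e+\delta)\ln N$,

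$$\Delta=\exp\big(-(1+o(1))\,\rho_2e^{\rho_1}\big).$$

**Theorem 4.**

(i) For every $\alpha\in(1,e/2)$ there is a constant $\rho_0$ such that $\Delta\le\sum_ne^{-\alpha\rho_n}$ whenever $N\ge2$ and $\rho_1\ge\rho_0$.

(ii) For every $\alpha>e/2$ there are constants $c>0$ and $N_0$ such that, for equal rates and $N\ge N_0$,
$$\Delta\ge c\,\big\lfloor cN^2\lambda e^{-\alpha\rho}\big\rfloor .$$

Letting $\alpha$ approach $e/2$ from both sides gives the first assertion below. The second follows from part (ii).

**Corollary 1.** Let the rates be equal, fix $\delta>0$, and let $N\to\infty$. If $\rho\to\infty$ and $\rho\le(2/e-\delta)\ln N$, then

$$\Delta=N\exp\big(-(e/2+o(1))\rho\big).$$

If $\rho>0$ is fixed, then $\liminf\Delta/N>0$, so a local policy has a strictly better scaling factor than RR-ONE.

In particular, for equal rates with $\rho=\kappa\ln N$,

$$\Delta=\begin{cases}N^{\,1-e\kappa/2+o(1)},&0<\kappa<2/e,\\[2pt] \exp\big(-N^{\kappa+o(1)}\big),&\kappa>2/e.\end{cases}$$

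**Remark 1.** The proofs of the upper bounds on $\Delta$ never use causality. They remain valid when each terminal knows all of its own future arrivals.

## III. Proof of Theorem 1: Reduction to a Single Slot

This section applies both to Bernoulli arrivals and to the arrivals of Theorem 1.

Let $A_n(t)\ge1$ be the time from the last arrival before slot $t$ to slot $t$. Set $X_n(a)=A_n(a)$ if terminal $n$ has an arrival in slot $a$, and $X_n(a)=0$ otherwise. We call $X_n(a)$ the *weight* of slot $a$. It is the inter-arrival time that ends there. We have

$$X_n(a)=1+A_n(a)-A_n(a+1),\qquad \mathbb E X_n(a)=1. \tag{2}$$

Write $S_n(a,t]$ for the number of successes of terminal $n$ in slots $a+1,\dots,t$. The weights of the packets that arrived since the last success add up to the time between the packet held by the BS and the newest packet. Hence

$$h_n(t)=A_n(t)+\sum_{a=0}^{t-1}X_n(a)\,\mathbf 1\{S_n(a,t]=0\}. \tag{3}$$

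Call the number of $t>a$ with $S_n(a,t]=0$ the *wait* of slot $a$. By (3), the part of the total age that depends on the policy is the sum of weight times wait. This is a form of the usual decomposition of the AoI [2].

If a terminal succeeds once every $M$ slots on a fixed schedule, its waits cycle through $0,\dots,M-1$. Its average AoI is then

$$\mathbb EA_n+\frac{M-1}2. \tag{4}$$

Taking $M=N$ recovers (1).

For all upper bounds on $\Delta$, we fix a local policy and condition on $\omega_0$. The arrivals and actions of different terminals are then independent. Our finite-horizon bounds are uniform in $\omega_0$, so they can be averaged over $\omega_0$ before letting $T\to\infty$.

Let $\mu=N(N+1)/2$. Define the *value* of terminal $n$ in slot $t$, and the expected value delivered in that slot, by

$$Y_n(t)=\frac1\mu\sum_{j=1}^N(N+1-j)X_n(t-j),\qquad V(t)=\sum_n\mathbb E[Y_n(t)S_n(t)].$$

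By (2), $\mathbb EY_n(t)=1$ whatever the arrival rate. Also define two nonnegative penalties,

$$R(a)=\frac1\mu\sum_n\mathbb E\Big[X_n(a)\big(S_n(a,a+N]-1\big)^+\Big],$$

$$R'(a)=\frac1\mu\sum_n\mathbb E\Big[X_n(a)\sum_{k=N+1}^{2N}\mathbf 1\{S_n(a,a+k]=0\}\Big].$$

The first charges successes that are too close together, and the second charges successes that are too far apart. RR-ONE has $V=1$ and $R=R'=0$.

**Lemma 1.** There is a constant $C_N$, depending only on $N$, such that for all $T\ge2N$,

$$\frac1N\sum_{t=1}^T\sum_n\mathbb Eh_n(t)\ge T\bar h_{\mathsf{RR}}-\frac\mu N\sum_{t=1}^T\big[V(t)-1-R(t-1)-R'(t-1)\big]-C_N. \tag{5}$$

In particular, if $V(t)\le1+\varepsilon$ for all policies, shared seeds and slots, then $\Delta\le\mu\varepsilon/N$.

*Proof.* By (3),

$$\sum_{t=1}^T\big(h_n(t)-A_n(t)\big)\ge\sum_{a=0}^{T-2N}X_n(a)\sum_{k=1}^{2N}\mathbf 1\{S_n(a,a+k]=0\}.$$

For an integer $x\ge0$ we have $\mathbf 1\{x=0\}=1-x+(x-1)^+$. Apply this for $k\le N$, keeping the last term only for $k=N$:

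$$\sum_{k=1}^{N}\mathbf 1\{S_n(a,a+k]=0\}\ge N-\sum_{j=1}^N(N+1-j)S_n(a+j)+\big(S_n(a,a+N]-1\big)^+ .$$

Multiply by $X_n(a)$ and sum over $a$. The subtracted terms total at most $\mu\sum_{t=1}^TY_n(t)S_n(t)$. Taking expectations gives

$$\frac1N\sum_{t,n}\mathbb E[h_n(t)-A_n(t)]\ge\sum_{a=0}^{T-2N}\Big[\sum_n\mathbb EX_n(a)+\frac\mu N\big(R(a)+R'(a)\big)\Big]-\frac\mu N\sum_{t=1}^TV(t). \tag{6}$$

Now use (2), (4) and $N-\mu/N=(N-1)/2$. Since $R,R'\le2$, the boundary terms are bounded in terms of $N$. ∎

We need two further facts. First,

$$\mu Y_n(t)\le N\max\Big\{N,\ \max_{1\le j\le N}X_n(t-j)\Big\}. \tag{7}$$

To see this, let $t-j$ be the first arrival in $[t-N,t-1]$, if there is one. Its coefficient is $N+1-j$. The later arrivals have total weight at most $j-1$ and coefficients at most $N$.

Second, for independent events with probabilities $p_n\le1/2$, the probability that exactly one occurs is at most the probability that an odd number occur. Thus

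$$\sum_np_n\prod_{k\ne n}(1-p_k)\le\frac12\Big(1-\prod_n(1-2p_n)\Big)\le\frac12. \tag{8}$$

Under the hypothesis of Theorem 1, (7) gives $Y_n(t)\le2$. Put $p_n=\min\{\mathbb EU_n(t),1/2\}$. Since also $\mathbb EY_n(t)=1$, we have $\mathbb E[Y_n(t)U_n(t)]\le2p_n$. Independence and (8) give

$$V(t)\le2\sum_np_n\prod_{k\ne n}(1-p_k)\le1.$$

Lemma 1 now proves Theorem 1. ∎

## IV. Proof of Theorem 2: Bounds for Every Number of Terminals

### A. A Policy That Beats RR-ONE

Choose $m\ne n$ with $\Gamma=\rho_ne^{\rho_m}$, and let $L=\lceil(N+3)e^{\rho_m}\rceil$. Run round robin with $n$ immediately before $m$. In every second round, modify the slot $t$ of terminal $m$ as follows:

- Terminal $m$ transmits if and only if it had an arrival in $[t-N,t-1]$.
- Terminal $n$ transmits if and only if $X_n(t-1)\ge L$.

Terminal $n$ intrudes with probability $P=\lambda_n(1-\lambda_n)^{L-1}$, independently of terminal $m$.

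The silence of terminal $m$ costs nothing. An intrusion adds $N$ to the waits of its packets from $[t-N,t-1]$, whose expected total weight is $N$. The expected loss is therefore $N^2P$.

With probability $Pe^{-\rho_m}$, the intrusion succeeds. It then shortens by $N-1$ the wait of a packet of weight at least $L$. The net gain in each period of $2N$ slots is at least

$$P\big[(N-1)Le^{-\rho_m}-N^2\big]\ge P(2N-3)\ge P.$$

Hence $\Delta\ge P/(2N^2)$. Since $P\ge\lambda_1e^{-(1+3/N)\Gamma}$, the first claim follows.

### B. The Converse

We omit $t$ when considering one slot. The next three lemmas are proved in the appendix.

**Lemma 2.** For Bernoulli arrivals, $\mathbb E[A_n-1]\le N/\rho_n$, and

$$\mathbb E(Y_n-z)^+\le\frac2{\rho_n}e^{-\rho_n(z-1)/2}\quad(z\ge1), \tag{9}$$

$$\mathbb E(Y_n-z)^+\le2e^{-\rho_nz/2}\quad(z\ge2). \tag{10}$$

Let $s$ be the probability that exactly one terminal transmits in the slot.

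**Lemma 3.** Let $(Y_n,U_n)$ be any independent pairs with $Y_n\ge0$, $\mathbb EY_n\le1$ and $U_n\in\{0,1\}$. Suppose that $s>1/2$. Then exactly one terminal $m$, the *owner* of the slot, has $\mathbb EU_m>1/2$. Put

$$\sigma=\Pr\{U_m=0\},\qquad \beta=\Pr\{U_n=1\text{ for some }n\ne m\},\qquad d=1-\mathbb E[Y_mU_m]\ge0 .$$

Then $\sigma\le1-s$, and for every $z\ge0$,

$$V-1\le-\frac d2-(1-\sigma z)\beta+\sigma\sum_{n\ne m}\mathbb E(Y_n-z)^+. \tag{11}$$

By (11), an intrusion is useful only if its value is at least about $1/\sigma$. The owner can be silent at no cost only with probability $e^{-\rho_m}$. The next lemma combines these two observations.

**Lemma 4.** For Bernoulli arrivals, consider a slot with $s>1/2$, and let $\gamma>0$ satisfy $2\sigma\le\gamma$. Then

$$V-1\le-\frac d2+(\gamma-1)\beta+2N\sigma e^{-\gamma\rho_1/(2\sigma)}, \tag{12}$$

where the last term is zero if $\sigma=0$. If also $8\sigma\ln(2N)\le\gamma\rho_1$, then

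$$V-1\le(\gamma-1)\beta+3Ne^{-\rho_1}\exp\Big(-\frac{\gamma N}{2(N+1)}\Gamma\Big). \tag{13}$$

Now assume $\rho_1\ge4\ln(2N)$, and consider a slot with $V>1$. Since $Y_nS_n\le\frac32S_n+(Y_n-\frac32)^+$, inequality (9) gives

$$1<V\le\frac32s+\frac{2N}{\rho_1}e^{-\rho_1/4}\le\frac32s+\frac14 .$$

Thus $s>1/2$ and $\sigma<1/2$. Both conditions of Lemma 4 hold with $\gamma=1$, so $V-1\le3Ne^{-\rho_1}e^{-\Gamma/3}$. By Lemma 1,

$$\Delta\le3\mu e^{-\rho_1}e^{-\Gamma/3}\le e^{-\Gamma/3}. \qquad∎$$

## V. Proof of Theorem 3: The Doubly Exponential Law

Throughout this section, $N$ is sufficiently large in terms of $\delta$. Then $\rho_1\ge1$, so $\Gamma=\rho_2e^{\rho_1}$ and $\lambda_1\ge1/(2N)$. Also $\ln N=o(\Gamma)$. Theorem 2 therefore gives $\Delta\ge e^{-(1+o(1))\Gamma}$.

For the converse, we first show that a slot without an owner cannot deliver enough value, down to the threshold $(2/e)\ln N$. We then use the penalties $R$ and $R'$ to obtain the right constant in the exponent. The following lemma is proved in the appendix.

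**Lemma 5.** For every $c\in(0,e)$ and $\varepsilon>0$ there is $\eta>0$, independent of $N$, with the following property. If independent pairs $(Y_n,U_n)$, with $Y_n\ge0$ and $U_n\in\{0,1\}$, satisfy

$$\max_n\mathbb E(Y_n-1)^+\le\eta,\qquad\sum_n\mathbb E(Y_n-c)^+\le\eta,\qquad V\ge1-\eta,$$

then $s\ge1-\varepsilon$.

**Step 1: Regular slots.** Choose $c\in[2,e)$ with $c(2/e+\delta)>2$. By Lemma 2,

$$\max_n\mathbb E(Y_n-1)^+\le2/\rho_1\to0,\qquad \sum_n\mathbb E(Y_n-c)^+\le2Ne^{-c\rho_1/2}\to0.$$

Call slot $t$ *regular* if $V(t)\ge1-N^{-3}$. By Lemmas 5 and 3, every regular slot has an owner with $\sigma\le1/100$. Inequality (12) with $\gamma=1/2$ then gives

$$V-1\le-\frac{d+\beta}2+Ne^{-25\rho_1}\le-\frac{d+\beta}2+N^{-5}.$$

Consequently,

$$V(t)\le1+N^{-5}\ \text{ in every slot},\qquad d+\beta\le4N^{-3}\ \text{ in every regular slot}. \tag{14}$$

**Step 2: Departures from the cyclic order.** Call slot $t$ *bad* in either of two cases:

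- it is not regular;
- it is regular, and some regular slot $t'$ with $t<t'<t+N$ has the same owner $m$.

Consider the second case. For $u\in\{t,t'\}$ we have $X_m(t-1)\le\mu Y_m(u)$. Using the parameters of slot $u$ and (14),

$$\mathbb E\big[X_m(t-1)(1-S_m(u))\big]\le\mu\big(1-(1-d)(1-\beta)\big)\le4\mu N^{-3}.$$

Both slots lie in $(t-1,t-1+N]$, so

$$\mu R(t-1)\ge\mathbb E[X_m(t-1)S_m(t)S_m(t')]\ge1-8\mu N^{-3}\ge\tfrac12 .$$

In both cases, therefore, a bad slot satisfies

$$V(t)-1-R(t-1)\le-N^{-3}.$$

Call a slot *good* if no bad slot lies at distance less than $N$ from it. Each bad slot prevents fewer than $2N$ slots from being good. By (14), their contributions $V-1$ total at most $2N^{-4}\le N^{-3}$. It follows that

$$\sum_{t\le T,\ t\text{ not good}}\big[V(t)-1-R(t-1)\big]\le1. \tag{15}$$

The right side covers the last $N$ slots, whose bad neighbour may lie beyond $T$.

**Step 3: The cost of an intrusion in a good slot.** Let $t\in[N,T]$ be good, with owner $m$ and intrusion probability $\beta$. Every other slot in $(t-N,t+N)$ is regular and has a different owner. By (14), the event $\mathcal E$ that $m$ is silent in all these other slots has probability at least $1-8N^{-2}$.

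If $\mathcal E$ occurs and another terminal transmits in slot $t$, then $m$ has no success in $(t-N,t+N)$. For $a=t-j$ with $1\le j\le N$, this gives $S_m(a,a+k]=0$ for the $j-1$ values $k=N+1,\dots,N+j-1$. The intrusion is independent of terminal $m$. Hence the terms of terminal $m$ in $R'(t-N),\dots,R'(t-1)$ total at least

$$\frac\beta\mu\,\mathbb E[\mathbf 1_{\mathcal E}Z],\qquad\text{where } Z=\sum_{j=1}^N(j-1)X_m(t-j).$$

By (2),

$$Z=\sum_{i=1}^{N-1}\big(N-i+A_m(t-N)-A_m(t-i)\big)\ge\frac{N(N-1)}2-\sum_{i=1}^{N-1}\big(A_m(t-i)-1\big).$$

Lemma 2 now gives

$$\frac1\mu\mathbb E[\mathbf 1_{\mathcal E}Z]\ge\frac{N-1}{N+1}\Big(1-\frac8{N^2}\Big)-\frac2{\rho_1}\ge1-\xi,\qquad \xi=\frac6N+\frac2{\rho_1}\to0.$$

Good slots with the same owner are at least $N$ apart, so no term of $R'$ is counted twice. Writing $\beta(t)$ for the intrusion probability in slot $t$, we obtain

$$\sum_{t=1}^TR'(t-1)\ge(1-\xi)\sum_{N\le t\le T,\ t\text{ good}}\beta(t). \tag{16}$$

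**Step 4: Summation.** In a good slot $\sigma\le1/100$, so both conditions of Lemma 4 hold with $\gamma=2-\xi$. Thus

$$V(t)-1-(1-\xi)\beta(t)\le3N\exp\Big(-\frac{(2-\xi)N}{2(N+1)}\Gamma\Big).$$

Substitute this bound, (15) and (16) into (5). The first $N$ slots contribute a bounded amount. Dividing by $T$ and letting $T\to\infty$ yields

$$\Delta\le3\mu\exp\Big(-\frac{(2-\xi)N}{2(N+1)}\Gamma\Big)=e^{-(1-o(1))\Gamma}. \qquad∎$$

## VI. Proof of Theorem 4: Below the Threshold

### A. The Converse

Fix $\alpha\in(1,e/2)$ and let $L=\lceil\alpha N\rceil$, so that $N\le L\le\alpha(N+1)$. Replace every weight by $\tilde X_n(a)=\min\{X_n(a),L\}$. This can only decrease the right side of (3), and $\mathbb E\tilde X_n(a)=1-(1-\lambda_n)^L$.

Define $\tilde Y_n$ and $\tilde V$ from these weights. Inequality (6) holds for them with the same proof. Dropping the penalties gives

$$\Delta\le\sum_n(1-\lambda_n)^L+\frac\mu N\big(\sup\tilde V-1\big), \tag{17}$$

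where the supremum is over policies, shared seeds and slots.

The argument for (7) gives $\tilde Y_n\le NL/\mu\le2\alpha<e$. Since $\tilde Y_n\le Y_n$, inequality (9) gives $\mathbb E(\tilde Y_n-1)^+\le2/\rho_1$.

Suppose that $\tilde V>1$. If $\rho_1$ is large enough in terms of $\alpha$, Lemma 5 with $c=2\alpha$ gives $s\ge2/3$. The slot then has an owner with $\sigma\le1/3$. Take $z=2\alpha$ in (11). The last term vanishes and $\sigma z<1$, so $\tilde V\le1$, a contradiction.

Thus (17) gives $\Delta\le\sum_ne^{-\alpha\rho_n}$, which is part (i).

### B. Round Robin with Contention Slots

Fix $\alpha>e/2$, and choose $\nu\in(0,1/4)$ with

$$\frac\alpha e\cdot\frac{1-2\nu}{1+\nu}>\frac12. \tag{18}$$

For large $N$, set

$$L=\lceil\alpha N\rceil,\quad y=\lceil\nu N\rceil,\quad p=y\lambda(1-\lambda)^{L-1},\quad K=\lceil1/p\rceil,\quad r=\lfloor y/K\rfloor .$$

Form $r$ disjoint groups of $K$ terminals among terminals $1,\dots,y$. Use rounds of $N+r$ slots, in the following order:

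1. one reserved slot for each of the terminals $1,\dots,2y$;
2. one contention slot for each group;
3. one reserved slot for each remaining terminal.

A group member is *eligible* if a packet of weight at least $L$ arrives in positions $y+1,\dots,2y$ of the round. Since $y\le L$, there is at most one such packet, so the probability of eligibility is exactly $p$. An eligible terminal transmits in its group's contention slot with probability $1/(Kp)$.

The members of a group thus transmit independently with probability $1/K$. A success occurs with probability $(1-1/K)^{K-1}\ge1/e$.

With the contention slots left empty, (4) gives an average AoI of $\bar h_{\mathsf{RR}}+r/2$. Using them lengthens no wait. Each success shortens by at least $N-2y$ the wait of a packet of weight at least $L$. Therefore

$$\Delta\ge r\Big[\frac{L(N-2y)}{eN(N+r)}-\frac12\Big]. \tag{19}$$

Since $r\le y$, condition (18) bounds the bracket below by a positive constant for large $N$. Finally, $K\le2/p$ gives

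$$r\ge\lfloor yp/2\rfloor\ge\big\lfloor\tfrac12\nu^2N^2\lambda e^{-\alpha\rho}\big\rfloor .$$

This proves part (ii). ∎

**Remark 2.** Inequality (19) explains the threshold. An extra slot costs about $N^2/2$ in total age and can return about $LN/e$. It pays when enough terminals have just ended an inter-arrival time longer than $eN/2$. Up to factors polynomial in $\rho$, there are $Ne^{-e\rho/2}$ such terminals per round.

**Remark 3.** The same construction applies to periodic arrivals with period $L$ and independent uniform phases, for which $p=y/L$ and $r$ is of order $N$. Hence the bound $N+1$ in Theorem 1 cannot be replaced by $\alpha N$ for any $\alpha>e/2$.

## VII. Conclusions and Discussions

We have measured the loss caused by ignoring local arrivals on a collision channel without feedback. With Bernoulli rates in $(0,1)$ the loss is always positive, so the exact optimality of RR-ONE does not extend from AIR policies to local policies. For a fixed common rate, however, the loss is doubly exponentially small in $N$. A policy in which one terminal occasionally intrudes on its neighbour attains the optimal exponent. For equal rates, the loss changes from a positive power of $N$ to a stretched-exponentially small quantity as $\rho/\ln N$ crosses $2/e$.

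We have not determined the behaviour at the threshold itself, or the exact optimal scaling factor for fixed $\rho$. Our converses also rely on independence across terminals, so they do not cover protocols with acknowledgements or carrier sensing.

## Appendix: Proof of Lemmas

**Proof of Lemma 2.** Omit the index $n$. We have $\Pr\{A-1\ge k\}=e^{-\rho k/N}$ for integers $k\ge0$. So $A-1$ is distributed as the integer part of an exponential variable of mean $N/\rho$, and

$$\mathbb E(A-1-x)^+\le\frac N\rho e^{-\rho x/N}\qquad(x\ge0).$$

Taking $x=0$ gives the first claim. By (2),

$$\mu Y(t)=\sum_{i=1}^N\big(i+A(t-i)-A(t)\big)\le\mu+\sum_{i=1}^N\big(A(t-i)-1\big).$$

With $x=(z-1)(N+1)/2$, it follows that $\mu(Y-z)^+\le\sum_i(A(t-i)-1-x)^+$. Taking expectations and using $N^2\le2\mu$ proves (9).

For $z\ge2$, put $x=z(N+1)/2$, which exceeds $N$. By (7),

$$\mu(Y-z)^+\le N\sum_{j=1}^N(X(t-j)-x)^+.$$

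For integers $k\ge0$ we have $\Pr\{X>k\}=\lambda(1-\lambda)^k$, and hence $\mathbb E(X-k)^+=(1-\lambda)^k$. Since $\lfloor x\rfloor\ge zN/2$, inequality (10) follows. ∎

**Proof of Lemma 3.** By (8), some terminal $m$ has $\mathbb EU_m>1/2$, that is, $\sigma<1/2$. By independence,

$$s\le(1-\sigma)(1-\beta)+\sigma\beta=\tfrac12+\tfrac12(1-2\sigma)(1-2\beta).$$

This gives $s\le1-\sigma$ and $\beta<1/2$. The latter also shows that $m$ is unique.

The owner contributes $(1-d)(1-\beta)\le1-\beta-d/2$ to $V$. Given that the owner is silent, another terminal succeeds with probability at most $\beta$. Using $Y_n\le z+(Y_n-z)^+$, the other terminals contribute at most

$$\sigma\Big(z\beta+\sum_{n\ne m}\mathbb E(Y_n-z)^+\Big).$$

Adding the two contributions gives (11). ∎

**Proof of Lemma 4.** If $\sigma=0$, both claims follow directly from (11). Otherwise, put $\rho'=\min_{n\ne m}\rho_n$. Inequalities (11) and (10) with $z=\gamma/\sigma\ge2$ give

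$$V-1\le-\frac d2+(\gamma-1)\beta+2N\sigma e^{-\gamma\rho'/(2\sigma)}. \tag{20}$$

Since $\rho'\ge\rho_1$, this implies (12).

For (13), note that $Y_m\ge1/\mu$ unless terminal $m$ had no arrival in the last $N$ slots. Therefore

$$d=\mathbb E[Y_m(1-U_m)]\ge\frac{\sigma-e^{-\rho_m}}\mu .$$

Suppose first that $\sigma\ge(1+1/N)e^{-\rho_m}$. Then $d/2\ge\sigma/(N(N+1)^2)$. By the additional hypothesis, the last term of (20) is at most $2N\sigma(2N)^{-4}$, which is at most $d/2$. So $V-1\le(\gamma-1)\beta$.

Otherwise, $\sigma\le\frac32e^{-\rho_1}$ and $\rho'/\sigma\ge N\Gamma/(N+1)$. Substituting these into (20) gives (13). ∎

**Proof of Lemma 5.** Let $p_n=\mathbb EU_n$. Call terminal $n$ *heavy* if $p_n\ge\sqrt\eta$, and *light* otherwise. Let $s_H$ and $s_L$ be the probabilities that a heavy and a light terminal succeed, respectively.

A heavy terminal has $\mathbb E[Y_nU_n]\le p_n+\eta\le(1+\sqrt\eta)p_n$. The heavy terminals therefore contribute at most $(1+\sqrt\eta)s_H$ to $V$. The light terminals contribute at most $cs_L+\eta$.

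Let $x$ be the sum of $p_n$ over light terminals. Exactly one light terminal transmits with probability at most

$$\frac{xe^{-x}}{1-\sqrt\eta}\le\frac1{e(1-\sqrt\eta)}.$$

Independently, all heavy terminals are silent with probability at most $1-s_H$. Fix $\theta\in(c/e,1)$. For small $\eta$ we obtain $cs_L\le\theta(1-s_H)$, and so

$$1-\eta\le V\le s_H+\sqrt\eta+\theta(1-s_H)+\eta .$$

Thus $1-s\le1-s_H\le3\sqrt\eta/(1-\theta)$, which is at most $\varepsilon$ for small $\eta$. ∎

## References

[1] Z. Jiang, B. Krishnamachari, X. Zheng, S. Zhou, and Z. Niu, "Timely status update in massive IoT systems: Decentralized scheduling for wireless uplinks," arXiv:1801.03975, 2018.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, pp. 2731–2735, 2012.

[3] I. Kadota, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Minimizing the age of information in broadcast wireless networks," in *Allerton Conf. Commun., Control, Comput.*, pp. 844–851, 2016.

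[4] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[5] Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?" arXiv:1803.08189, 2018.

[6] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

[7] V. Tripathi, N. Jones, and E. Modiano, "Fresh-CSMA: A distributed protocol for minimizing age of information," arXiv:2212.03087, 2022.

[8] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inform. Theory*, vol. 31, no. 2, 1985.

[9] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[10] M. M. Vasconcelos and N. C. Martins, "Optimal estimation over the collision channel," *IEEE Trans. Autom. Control*, vol. 62, no. 1, 2017.
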